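# When closed-loop data identify a system with hidden state

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence model trained inside a feedback loop should also predict the response to inputs that the controller would not have chosen. For linear models, the experiments that guarantee this are known exactly. For probabilistic models with hidden state, existing guarantees rely on randomized or specially designed inputs. We characterize informative experiments for almost every system with finitely many hidden states, inputs and outputs. When there are more output values than input values, maximum likelihood recovers the open-loop system under a connectivity condition on the triples $(U_t,Y_{t+1},U_{t+1})$ in the data. The condition does not depend on the number of hidden states, and it is necessary for ergodic stationary closed loops. The controller may be deterministic and adaptive, and no forgetting assumption is needed. For arbitrary finite alphabets with at least three output values, we give a necessary and sufficient condition for a finite-state controller to identify systems of large order up to finitely many alternatives.

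## I. Introduction

Løvland, Grimstad and Imsland [1] ask when a probabilistic sequence model, fitted by maximum likelihood (ML) to closed-loop data, learns the causal effect of its input. Their convergence theorem is designed for models with unbounded memory, such as those with a hidden state. Their consistency result, however, assumes that the system and the models are Markov of finite order, and that every window of past inputs and outputs is possible.

A hidden state generally makes the Markov order infinite. The corresponding support condition would require every finite input-output sequence to occur, which no deterministic controller with finite memory can achieve. We therefore ask which closed-loop experiments really determine such a system.

For almost every system with more output values than input values, the answer depends only on two consecutive inputs and the output between them. Link two input values if both persistently follow the same input-output pair. If these links connect all input values, ML recovers the system, whatever its number of hidden states. For example, a static feedback law $U_t=\kappa(Y_t)$ does not identify the system. The delayed law $U_t=\kappa(Y_{t-1})$, with $\kappa$ onto, identifies almost every system of every order without any external excitation.

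With fewer output values than input values, connectivity can be insufficient. For finite-state controllers we find the condition that replaces it.

### A. Structure of paper

Section II reviews earlier work. Sections III and IV give the setting and the assumptions. Section V describes the limits of ML under arbitrary feedback, and Section VI gives the consistency results. Examples and limitations follow in Sections VII and VIII. The main proofs are in the appendices.

### B. Notation

The input and output alphabets $\mathcal U$ and $\mathcal Y$ are finite, with $|\mathcal U|\ge2$ and $|\mathcal Y|\ge3$. A *letter* is a pair $a=(u,y)\in\mathcal A=\mathcal U\times\mathcal Y$, and a *word* is a finite sequence of letters. For a tuple of matrices $A=(A_a)$ and a word $w=a_1\cdots a_t$, put $A_w=A_{a_1}\cdots A_{a_t}$.

Distributions are row vectors, and $\mathbf 1$ is the column of ones. The group of invertible complex $n\times n$ matrices $g$ with $g\mathbf 1=\mathbf 1$ is denoted by $\mathcal G$.

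## II. Related work

*a) Closed-loop identification.* Söderström, Ljung and Gustavsson [2] showed that switching between enough regulators identifies a linear system. Gevers et al. [3] gave necessary and sufficient conditions for informative linear experiments. Without external excitation, the controller degree they require grows with the model order. Our results are a counterpart for hidden-state probabilistic models, in which this growth disappears.

*b) Hidden Markov models.* ML consistency without inputs is classical [4], [5], and generic models can be recovered from short output windows [6]. These results do not face the difficulty that feedback removes words from the data altogether.

*c) Partially observed decision processes.* The spectral method of [7] uses randomized memoryless policies, and [8] uses episodic exploration designed by the learner. Zhang and Jiang [9] allow history-dependent policies, under a standing assumption that every action has probability bounded below after every history. The passage from likelihood convergence to kernel recovery is studied in [10]. Unlike [7]–[9], we give no finite-sample bounds. On the other hand, we know of no earlier necessary and sufficient excitation condition for these models that covers deterministic feedback.

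*d) Borrowed techniques.* The likelihood bound in Appendix A is standard (see [8]). The minimal-subspace argument is Furstenberg's [11], and invariant finite unions of subspaces appear in [12]. Lemma 2 is inspired by the passage from redundant rigidity to global rigidity for frameworks [13]. The first step of Lemma 3 is closely related to Jaikin-Zapirain's rigidity theorem for free groups [14]. We prove that step directly, using an ordering of the free group in the spirit of [15].

## III. Problem statement

### A. Dataset

The system has a hidden state $X_t\in\{1,\dots,n\}$, where $n\ge2$, with initial law $\alpha^\star$ and dynamics

$$P(Y_{t+1}=y,\ X_{t+1}=x'\mid X_t=x,\ U_t=u,\ \text{past})=(A^\star_{uy})_{xx'}.$$

We observe one trajectory of letters $a_t=(U_t,Y_{t+1})$. A *controller* is any rule that chooses $U_t$ from $a_1,\dots,a_{t-1}$ and independent randomness. It may vary with time, be unknown to the learner, and be designed with knowledge of the true system.

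### B. Model class

Let $\mathcal S$ be the affine space of tuples of complex $n\times n$ matrices satisfying

$$\sum_y A_{uy}\mathbf 1=\mathbf 1\quad\text{for every }u. \tag{1}$$

The set $\Theta$ consists of all $\theta=(\alpha,A)$, where $\alpha$ is a distribution and $A\in\mathcal S$ is nonnegative. It includes models that never forget their initial state. The *open-loop law* of $\theta$ is

$$q_\theta(w)=\alpha A_w\mathbf 1,$$

the probability of the outputs in $w$ when its inputs are imposed. The filter is

$$\pi_t^\theta=\alpha A_{a_1\cdots a_{t-1}}/q_\theta(a_1\cdots a_{t-1}),$$

taken to be uniform if the denominator vanishes.

Two tuples are *equivalent* if $A'_a=g^{-1}A_ag$ for all $a$ and a single $g\in\mathcal G$. They describe the same open-loop dynamics in different coordinates.

### C. Objective function

Let $L_T(\theta)=T^{-1}\log q_\theta(a_1\cdots a_T)$. We allow any estimates $\hat\theta_T=(\hat\alpha_T,\hat A_T)\in\Theta$ such that

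$$L_T(\hat\theta_T)\ge L_T(\theta^\star)-o(1). \tag{2}$$

This includes exact and approximate ML estimates. We write $\pi_t$ for the true filter and $\hat\pi_t$ for the filter of $\hat\theta_T$, suppressing its dependence on $T$.

### D. Goal

We call the estimates *open-loop consistent* if every limit point of $\hat A_T$ is equivalent to $A^\star$ and

$$\frac1T\sum_{t=1}^T\big|\hat\pi_t(\hat A_T)_w\mathbf 1-\pi_tA^\star_w\mathbf 1\big|\to0\quad\text{for every word }w. \tag{3}$$

In particular, (3) covers interventions that the controller never makes.

## IV. Assumptions

### A. Genericity

We assume throughout:

> **(G)** A polynomial with rational coefficients vanishes at $A^\star$ only if it vanishes on all of $\mathcal S$.

This excludes one Lebesgue null set, the same for all controllers. It implies that each $A^\star_a$ is invertible and has positive entries. It also implies that a matrix whose entries are rational-coefficient polynomials on $\mathcal S$ attains its maximal rank at $A^\star$.

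By Lemma 1 below, $\theta^\star$ is a minimal realization of its open-loop law. Hence a parameter in $\Theta$ whose tuple is not equivalent to $A^\star$ has a different open-loop law [16].

### B. Excitation

Let $f_T(u,y,u')$ be the fraction of times $t\le T$ at which $(U_t,Y_{t+1},U_{t+1})=(u,y,u')$. A triple is *persistent* if $\liminf f_T(u,y,u')>0$. It is *possible* if it has positive probability at some time.

A set of triples *links* $u'$ and $u''$ if it contains both $(u,y,u')$ and $(u,y,u'')$ for some letter $(u,y)$.

> **(E1)** The links made by the persistent triples form a connected graph on $\mathcal U$.

Our second condition concerns *finite-state controllers*. Such a controller starts in a fixed state. In state $i$ it draws $u$ from a law depending on $i$, observes $y$, and draws its next state $j$ from a law depending on $(i,u,y)$. These laws may be deterministic. Its graph has an edge $i\xrightarrow{a}j$ for every possible transition, and we assume this graph is strongly connected.

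For a partition $\mathcal P$ of the controller's states, let $m_a(\mathcal P)$ be the number of ordered pairs of classes joined by an edge labelled $a$. A class may be paired with itself.

> **(E2)** For every partition $\mathcal P$, $\displaystyle\sum_{a\in\mathcal A}\big(m_a(\mathcal P)-1\big)\ge|\mathcal P|-1$.

Informally, each additional class introduces an unknown change of basis, and each additional occurrence of a letter supplies a matrix equation. The partition with one class requires every input to be used.

## V. Convergence

The first theorem makes no excitation assumption. It shows that the only bias feedback can leave in the limit is a change of basis depending on the current input.

**Theorem 1.** *Suppose $|\mathcal Y|>|\mathcal U|$. For every controller, the following holds almost surely. Every sequence $T\to\infty$ has a subsequence along which $\hat A_T\to A'$ and $f_T\to f$, and there are matrices $g_u\in\mathcal G$ such that*

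$$A'_{uy}=g_u^{-1}A^\star_{uy}\,g_{u'}\quad\text{whenever }f(u,y,u')>0, \tag{4}$$

$$\frac1T\sum_{t=1}^T\|\hat\pi_t-\pi_tg_{U_t}\|\to0. \tag{5}$$

*Proof.* See Appendices A and B. ∎

The factors in (4) cancel along any word whose triples all have positive frequency. The limiting model can therefore predict arbitrarily long words that never occur in the data.

## VI. Consistency

**Corollary 1.**

*(a) Suppose $|\mathcal Y|>|\mathcal U|$. For every controller and every $n\ge 2$, the estimates are almost surely open-loop consistent on the event (E1).*

*(b) If the links made by the possible triples do not connect $\mathcal U$, then a continuum of pairwise inequivalent systems generates the same data law as $\theta^\star$.*

*Proof.* (a) By (4), linked inputs have the same matrix $g_u$. Thus all $g_u$ equal one matrix $g$. Every input has positive frequency, and every output has conditional probability bounded below. The martingale law of large numbers shows that every letter begins a triple with $f>0$. Hence $A'_a=g^{-1}A^\star_ag$ for all $a$, and (5) gives (3) along the subsequence. The original sequence was arbitrary.

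(b) Split $\mathcal U$ into nonempty sets $\mathcal U_0,\mathcal U_1$ with no link between them. For a letter $a$, let $i(a)$ index the set containing its input. Let $j(a)$ index a set containing all inputs that can follow it. Put

$$g_0=I,\qquad g_1=I+s(I-\mathbf 1\alpha^\star),\qquad A'_a=g_{i(a)}^{-1}A^\star_ag_{j(a)}.$$

For small real $s$, this tuple is positive and satisfies (1). Both $g_0$ and $g_1$ fix $\alpha^\star$ and $\mathbf 1$. By cancellation, $\alpha^\star A'_w\mathbf 1=\alpha^\star A^\star_w\mathbf 1$ for every possible data word, so the data laws agree. Lemma 1(c), applied to the graph with edges $i(a)\xrightarrow{a}j(a)$, shows that different values of $s$ give inequivalent tuples. ∎

For ergodic stationary data, as in [1], possible and persistent triples coincide almost surely. If $|\mathcal Y|>|\mathcal U|$, condition (E1) is then necessary and sufficient for the data to determine the open-loop dynamics.

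The next theorem places no restriction on the number of input values.

**Theorem 2.** *For every finite-state controller there is an $n_0$, depending only on its graph, such that the following hold for all $n\ge n_0$.*

*(a) If (E2) holds, there is a finite list of tuples, depending only on $A^\star$ and the graph, such that almost surely every limit point of $\hat A_T$ is equivalent to a member of the list.*

*(b) If (E2) still holds when the letters of one fixed output value are omitted from the sum, the estimates are almost surely open-loop consistent.*

*(c) If (E2) fails, a continuum of pairwise inequivalent systems generates the same data law as $\theta^\star$.*

*Proof.* See Appendix C. ∎

Any parameter with the true data law satisfies (2) as a constant estimate. Thus (E2) is necessary and sufficient for identifiability up to finitely many alternatives.

## VII. Examples

### A. Static and delayed feedback

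Let $|\mathcal Y|>|\mathcal U|$, and let $\kappa:\mathcal Y\to\mathcal U$ be onto.

Under $U_t=\kappa(Y_t)$, only one input can follow each letter, so Corollary 1(b) applies. Yet every pair of a hidden state and an input has positive frequency. The visitation criterion that [1] obtains for observed states therefore does not extend to hidden ones.

Under $U_t=\kappa(Y_{t-1})$, every triple is persistent, so ML is open-loop consistent for every $n$. The full-support condition of [1] fails here for every window containing both $Y_{t-1}$ and $U_t$.

### B. Too few output values

Let $\mathcal Y=\{1,\dots,m\}$ and $\mathcal U=\{0,\dots,m\}$. Consider the controller that applies $0$ twice, then applies the latest output as its input, and repeats.

The letter $(0,y)$ links $0$ and $y$, so (E1) holds. The controller has $m+2$ states. For the partition into single states, the sum in (E2) equals $m$, which is less than $m+1$. Systems of large order are therefore not identifiable. Connectivity can thus fail to suffice already when $|\mathcal Y|=|\mathcal U|-1$.

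### C. Exceptional systems

Take any deterministic finite-state controller. Let the hidden state keep a copy of the controller's state, and let it enter an absorbing state when the input departs from the controller's rule. Closed-loop data say nothing about the outputs in that absorbing state. Some assumption such as (G), and some bound on the model order, are therefore unavoidable.

## VIII. Concluding remarks

For generic hidden-state systems, the excitation needed to learn the open-loop dynamics does not grow with the order. With more output values than input values, it can be read from the observed triples under arbitrary feedback.

Several questions remain. We do not know whether (E2) alone always gives uniqueness for large $n$. We have not treated binary or continuous outputs, or rates of convergence. Finally, genericity refers to the full class (1). Subclasses in which transitions and emissions factorize need a separate analysis.

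## Appendix A. Reduction to a finite graph

In the appendices we write $A$ for $A^\star$.

A *control graph* is a finite directed graph, with edges labelled by letters, that has two properties. Every node has an outgoing edge. A node with an outgoing label $(u,y)$ also has an outgoing label $(u,y')$ for every $y'$. Such a node is said to *use* $u$.

A *gauge* for a tuple $A'$ is a family $g_i\in\mathcal G$, indexed by the nodes, with

$$g_iA'_a=A_ag_j\quad\text{for every edge }i\xrightarrow{a}j. \tag{6}$$

**Lemma 1.**

*(a) If the words $w,w'$ have different first letters, then $A_w,A_{w'}$ have no common invariant subspace other than $0$ and $\mathbb C^n$.*

*(b) On a control graph, proper subspaces $L_i\subset\mathbb R^n$ satisfying $L_iA_a\subset L_j$ on all edges are zero.*

*(c) If two equivalent tuples have gauges on a control graph that agree at one node, the gauges agree everywhere.*

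*Proof.* (a) We use the following theorem of [17]. For $d\ge2$, the group $SL_d(\mathbb C)$ contains a nonabelian free subgroup in which every noncommuting pair generates a Zariski dense subgroup. Our two words do not commute. So, for each $d\ge1$, the tuples $B$ of $d\times d$ matrices for which $B_w,B_{w'}$ act irreducibly form a nonempty Zariski open set.

If $d\le3$, choose $B$ in this set so that, for each $u$, any $d$ of the vectors $\mathbf 1$ and $B_{uy}\mathbf 1$, $y\in\mathcal Y$, are independent. Since $|\mathcal Y|\ge d$, we can write $\mathbf 1=\sum_yc_{uy}B_{uy}\mathbf 1$ with all coefficients nonzero. Rescaling gives a tuple satisfying (1) for which the two words still act irreducibly.

For $0<r<n$, the tuples in $\mathcal S$ for which the two words have a common invariant subspace of dimension $r$ form a closed set defined over $\mathbb Q$. By (G), it suffices to show that this set is proper. We have done so for $n\le3$.

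For $n\ge4$, take the direct sum of an irreducible block of size $d\in\{1,2\}$ satisfying (1) and any irreducible block of size $n-d$. Its sums over $y$ have a common fixed vector, so it is conjugate to a member of $\mathcal S$. Its nontrivial invariant subspaces have dimension $d$ or $n-d$. No $r$ belongs to both $\{1,n-1\}$ and $\{2,n-2\}$, which proves (a).

(b) Every node has a path to a node $j$ in a terminal strongly connected component. At $j$ there are two loops with different first letters, so $L_j=0$ by (a). The matrices along the path are invertible.

(c) Let $g',g''$ be gauges for $A',A''$, and suppose $hA''_a=A'_ah$ with $h\in\mathcal G$. The matrices $k_i=g'_ih(g''_i)^{-1}$ satisfy $k_iA_a=A_ak_j$ on every edge. At a node $j$ as in (b), Schur's lemma and $k_j\mathbf 1=\mathbf 1$ give $k_j=I$. Hence $k_i=I$ everywhere. Agreement at one node gives $h=I$. ∎

**Proposition 1.** *Almost surely, every sequence $T\to\infty$ has a subsequence along which $\hat A_T\to A'$ and the empirical laws of the shifts of $(\pi_t,\hat\pi_t,a_t)_{t\le T}$ converge to the law of a stationary process $(\pi_t,\pi'_t,a_t)_{t\ge1}$. Moreover, there are a control graph, a gauge for $A'$, and random nodes $i_t$ such that, almost surely in this process,*

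$$i_t\xrightarrow{a_t}i_{t+1},\qquad \pi'_t=\pi_tg_{i_t}.$$

*For a finite-state controller, the graph can be taken to be its own graph.*

*Proof.* Let $c>0$ be the smallest entry of $A$.

*Step 1 – A finite net.* Cut $[0,1]$ into $[0,e^{-T^2}]$ and $O(T^4)$ intervals whose endpoints have ratio at most $1+T^{-2}$. Doing this in every coordinate cuts $\Theta$ into at most $T^C$ cells, for a constant $C$ and all $T\ge2$. Let $\Theta_T$ contain one point of each cell, and let $\tilde\theta_T$ be the point in the cell of $\hat\theta_T$.

If $(\beta,B)$ and $(\beta',B')$ share a cell and $|w|\le T$, summing over hidden paths gives the coordinatewise bound

$$\beta B_w\le(1+T^{-2})^{T+1}\beta'B'_w+n^Te^{-T^2}.$$

By (2), every prefix of the data has $q_{\hat\theta_T}$-probability at least $c^Te^{-o(T)}$, so the additive term is negligible. Thus $\tilde\theta_T$ satisfies (2), and its filter differs from $\hat\pi_t$ by $o(1)$ uniformly in $t\le T$.

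*Step 2 – The limit process.* For $\theta=(\beta,B)$, put

$$h_t(\theta)=1-\sum_y\sqrt{(\pi_t^\theta B_{U_ty}\mathbf 1)(\pi_tA_{U_ty}\mathbf 1)}.$$

Since $(1-h)e^h\le1$, the process

$$M_t(\theta)=\sqrt{\frac{q_\theta(a_1\cdots a_t)}{q_{\theta^\star}(a_1\cdots a_t)}}\ \exp\sum_{s\le t}h_s(\theta)$$

is a nonnegative supermartingale starting at $1$. By Markov's inequality and Borel–Cantelli, almost surely $\max_{\Theta_T}M_T\le T^{C+2}$ for large $T$. Therefore $\sum_{t\le T}h_t(\tilde\theta_T)=o(T)$.

For a continuous function $\varphi$ and an output $y$, Azuma's inequality and a union bound likewise give

$$\max_{\theta\in\Theta_T}\Big|\frac1T\sum_{t\le T}\varphi(\pi_t,\pi_t^\theta,U_t)\big(1_{\{Y_{t+1}=y\}}-\pi_tA_{U_ty}\mathbf 1\big)\Big|\to0$$

almost surely. Fix a realization for which these conclusions hold for a countable dense set of functions $\varphi$.

By compactness, pass to a subsequence along which $\hat A_T$ and the empirical laws converge. The limiting law is stationary, and from now on probabilities refer to it. Let $u_t$ be the input of $a_t$, and put

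$$z_t=(\pi_t,\pi'_t),\qquad D_a=A_a\oplus A'_a,\qquad \mathbf e=\begin{pmatrix}\mathbf 1\\-\mathbf 1\end{pmatrix}.$$

The bound on $h_t$ gives $\pi'_tA'_{a_t}\mathbf 1=\pi_tA_{a_t}\mathbf 1$ almost surely. Passing to the limit in the filter recursions and the martingale averages gives

$$z_t\mathbf e=0,\qquad z_{t+1}=\frac{z_tD_{a_t}}{\pi_tA_{a_t}\mathbf 1}, \tag{7}$$

$$P\big(a_t=(u_t,y)\mid z_t,u_t\big)=\pi_tA_{u_ty}\mathbf 1\ge c. \tag{8}$$

*Step 3 – The true filter avoids proper subspaces.* Let $L$ have minimal dimension among subspaces with $P(\pi_1\in L)>0$. Choose $u$ with $P(\pi_1\in L,\ u_1=u)>0$.

By (8) and Poincaré recurrence, for each $y$ there is a word $w_y$ beginning with $(u,y)$ such that

$$P(\pi_1\in L,\ \pi_1A_{w_y}\in L)>0.$$

Minimality gives $LA_{w_y}=L$. Lemma 1(a) forces $L=\mathbb R^n$. Thus $\pi_1$ lies in any given proper subspace with probability zero.

*Step 4 – Finitely many changes of basis.* Define $Z_0=\{z:z\mathbf e=0\}$ and

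$$Z_{r+1}=\bigcup_u\{z\in Z_0: zD_{uy}\in Z_r\text{ for all }y\}.$$

These sets decrease, and each is a finite union of subspaces. By Hilbert's basis theorem they stabilize at a set $Z$. Induction using (7) and (8) shows that $z_t\in Z$ almost surely.

A real vector space is not a finite union of proper subspaces. So each maximal subspace $H$ of $Z$ has an input $u$ such that every $HD_{uy}$ lies in a maximal subspace of $Z$. This defines a control graph on the maximal subspaces. The spaces $\{x:(x,0)\in H\}$ annihilate $\mathbf 1$, and Lemma 1(b) shows that they vanish. In particular, $\dim H\le n$.

If $P(z_1\in H)>0$, Step 3 shows that $H$ projects onto its first $n$ coordinates. Hence $H=\{(x,xg)\}$ for an invertible $g$, and $H\subset Z_0$ gives $g\mathbf 1=\mathbf 1$.

Take these finitely many matrices as the nodes of a new graph. By Step 3, there is almost surely a unique node $i_t$ with $\pi'_t=\pi_tg_{i_t}$. Draw an edge $i\xrightarrow{a}j$ when $P(i_1=i,\ a_1=a,\ i_2=j)>0$. By (8), this is a control graph. On the event defining the edge, (7) gives $\pi_1(g_iA'_a-A_ag_j)=0$. Step 3 now gives (6).

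*Step 5 – Finite-state controllers.* Include the controller's state $i_t$ in the empirical laws, and apply the martingale bound to the indicator of the next edge. In the limit, each edge leaving $i_t$ has conditional probability bounded below, given $(z_t,i_t)$. By strong connectivity, every node has positive probability.

Let $H_i$ consist of all $z$ with $zD_w\mathbf e=0$ for every word $w$ labelling a path from $i$, including the empty word. Then $H_iD_a\subset H_j$ on every edge, and induction on $|w|$ gives $z_t\in H_{i_t}$ almost surely. The argument of Step 4 shows that $H_i=\{(x,xg_i)\}$ with $g_i\in\mathcal G$. The inclusions are then exactly (6). ∎

## Appendix B. Proof of Theorem 1

Fix a control graph. Its *blocks* are the classes of the smallest equivalence relation such that $i\sim i'$ and $j\sim j'$ whenever $i\xrightarrow{a}j$ and $i'\xrightarrow{a}j'$ are edges with the same label.

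For $\mathcal B\subset\mathcal A$, consider the following linear system in complex $n\times n$ matrices $\xi_i$:

$$\xi_i\mathbf 1=0,\qquad(\xi_i-\xi_{i'})A_a=A_a(\xi_j-\xi_{j'}). \tag{9}$$

The second equation is imposed for all such pairs of edges with $a\in\mathcal B$. Call $\mathcal B$ *rigid* if every solution is constant on blocks.

Families that are constant on blocks and annihilate $\mathbf 1$ solve (9) for every tuple. By (G), it is therefore enough to verify rigidity with $A$ replaced by any one tuple in $\mathcal S$.

**Lemma 2.** *Let $\mathcal B$ be rigid, and let $g$ be a gauge for $A'$.*

*(a) Suppose $g_i=I$ at one node of each block. Let $\mathbb K$ be the field generated by the entries of $A'_a$ for the letters $a\in\mathcal B$ that occur in the graph. Then the entries of all $g_i$ are algebraic over $\mathbb K$.*

*(b) If $\mathcal B$ omits exactly one letter for each input, then $g$ is constant on blocks.*

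*Proof.* (a) Let $\partial$ be a $\mathbb K$-derivation of the field obtained by adjoining the entries of the $g_i$. Put $\xi_i=(\partial g_i)g_i^{-1}$, so that $\xi_i\mathbf 1=0$. On an edge labelled $a\in\mathcal B$, differentiating $A_a=g_iA'_ag_j^{-1}$ gives

$$\partial A_a=\xi_iA_a-A_a\xi_j.$$

Subtracting two such equations gives (9). Thus $\xi$ is constant on blocks. It vanishes at one node of each block, so $\partial g_i=0$ for all $i$. In characteristic zero, a finitely generated field extension with no nonzero derivation over the base field is algebraic.

(b) Choose a node in each block, and let $o(i)$ be the chosen node in the block of $i$. Replace $g_i$ by $g_ig_{o(i)}^{-1}$ and $A'_a$ by $g_{o(i)}A'_ag_{o(j)}^{-1}$, where $i\xrightarrow{a}j$ is any edge labelled $a$. This is well defined and preserves (6), so (a) applies.

Suppose $k$ letters of $\mathcal B$ occur in the graph. The $kn^2$ entries of their matrices $A_a$ are algebraically independent by (G), and lie in $\overline{\mathbb K}$ by (6). Since $\mathbb K$ has $kn^2$ generators, these entries form a transcendence basis of $\overline{\mathbb K}$.

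Let $i,i'$ use the same input, and let $a$ be the omitted letter of that input. Edges $i\xrightarrow{a}j$ and $i'\xrightarrow{a}j'$ give

$$RA_a=A_aR',\qquad R=g_{i'}g_i^{-1},\quad R'=g_{j'}g_j^{-1}.$$

The entries of $R$, $R'$ and, by (1), $A_a\mathbf 1$ lie in $\overline{\mathbb K}$. By (G), the entries in the first $n-1$ columns of $A_a$ are algebraically independent over $\overline{\mathbb K}$. Hence $RX=XR'$ for every matrix $X$ with $X\mathbf 1=0$.

Take $X=x\ell$, where $x$ is any column and $\ell\ne0$ is a row with $\ell\mathbf 1=0$. Every nonzero $x$ is then an eigenvector of $R$. Since $R\mathbf 1=\mathbf 1$, we get $R=I$. Thus $g$ agrees at the sources of equally labelled edges, and by (6) also at their targets. ∎

*Proof of Theorem 1.* Take the graph and gauge given by Proposition 1.

*Step 1 – Choice of letters.* Merging nodes that use a common input leaves at most $|\mathcal U|$ classes. Merging the targets of at most $|\mathcal U|-1$ suitably chosen letters then produces the blocks. For each input, omit one letter other than these, and let $\mathcal B$ be the set of remaining letters. It generates the same blocks, and it contains $|\mathcal Y|-1\ge|\mathcal U|$ letters for each input.

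*Step 2 – Rigidity.* Replace the matrices $A_a$, $a\in\mathcal B$, by diagonal matrices with algebraically independent diagonal entries. The omitted matrices can be chosen so that (1) holds. A fixed off-diagonal entry $x_i$ of $\xi_i$ then satisfies

$$x_j-x_{j'}=\rho_a(x_i-x_{i'}), \tag{10}$$

where the ratios $\rho_a$ of diagonal entries are algebraically independent.

We claim that $x_i=x_{i'}$ whenever $i,i'$ use a common input. The solution space of (10) has a basis with entries in $\mathbb Q[\rho]$, so it suffices to consider polynomial solutions. Let $W$ be the rational span of all differences $x_i-x_{i'}$. Let $W_0$ be the span of those for which $i,i'$ use a common input. Every node uses an input, so

$$\dim W/W_0\le|\mathcal U|-1.$$

If $W_0\ne0$, choose one of its spanning differences $p\neq0$ of maximal degree, and let $u$ be the common input. By (10), $W$ contains $\rho_{uy}p$ for at least $|\mathcal U|$ values of $y$. Every nontrivial rational combination of these has degree $\deg p+1$. They are therefore independent modulo $W_0$, a contradiction.

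Thus the off-diagonal entries of $\xi$ agree at nodes using a common input. The diagonal entries agree because $\xi_i\mathbf 1=0$. By (9), $\xi$ also agrees at the targets of each letter in $\mathcal B$. Hence $\mathcal B$ is rigid.

*Step 3 – Conclusion.* By Lemma 2(b), all nodes using $u$ carry the same matrix $g_u$. Put $g_u=I$ for unused inputs. A triple $(u,y,u')$ with positive limiting frequency gives an edge labelled $(u,y)$ whose target uses $u'$, so (6) gives (4). Finally, $\pi'_t=\pi_tg_{u_t}$ almost surely in the limit process, and weak convergence gives (5). ∎

## Appendix C. Proof of Theorem 2

We work on the controller's graph, with node set $V$.

**Lemma 3.** *Let $\mathcal B=\mathcal U\times\mathcal Y'$, where $\mathcal Y'\subset\mathcal Y$ and $|\mathcal Y'|\ge2$. Suppose (E2) holds with the sum restricted to $\mathcal B$. Then, for all sufficiently large $n$, every solution of (9) is constant on $V$.*

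*Proof.* In Steps 1–4, letters range over $\mathcal B$. All of them occur, by the partition with one class.

Let $\mathcal X$ be the space of complex functions on $V$, modulo constants. Let $\mathcal X_a$ be the space of functions on the edges labelled $a$, modulo constants. Evaluation at sources and targets defines linear maps $\sigma_a,\tau_a:\mathcal X\to\mathcal X_a$. The second equation in (9) reads $(\sigma_a\xi)A_a=A_a(\tau_a\xi)$.

*Step 1 – From partitions to subspaces.* We show that every subspace $W\subset\mathcal X$ satisfies

$$\sum_a\dim(\sigma_aW+\tau_aW)\ge\dim W. \tag{11}$$

The free group $F$ on $\mathcal B$ has a bi-invariant total order. The formal series $\sum_{\gamma\in F}c_\gamma\gamma$ with complex coefficients and well-ordered support form a division ring $\mathbb D$ [18].

If (11) fails, the right $\mathbb D$-linear system $\sigma_ax=a\,\tau_ax$, for $x\in W\otimes\mathbb D$, has fewer equations than unknowns. So there are a nonconstant function $x:V\to\mathbb D$ and elements $\eta_a\in\mathbb D$ with

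$$x_i=ax_j+\eta_a\quad\text{for every edge }i\xrightarrow{a}j.$$

Let $X$ be the set of values of $x$, and let $\mathcal P$ be the partition into its level sets. Let $X_a$ be the set of values at targets of edges labelled $a$. Then $m_a(\mathcal P)=|X_a|$, and both $X_a$ and $aX_a+\eta_a$ lie in $X$.

For a nonempty finite set $S\subset\mathbb D$ and $\gamma\in F$, group the elements of $S$ according to their coefficients below $\gamma$. In each group, count the distinct coefficients at $\gamma$ and subtract one. Let $\mu_S(\gamma)$ be the sum over the groups. This counts the new branches at $\gamma$ when the series are read in order, so

$$\sum_\gamma\mu_S(\gamma)=|S|-1,\qquad \mu_{S'}\le\mu_S\ \text{ for }S'\subset S,\qquad \mu_{aS+\eta}(a\gamma)=\mu_S(\gamma).$$

Consequently,

$$\sum_a(|X_a|-1)\le\sum_{a,\gamma}\min\{\mu_X(\gamma),\mu_X(a\gamma)\}.$$

The pairs $\{\gamma,a\gamma\}$ are the edges of the Cayley tree of $F$. Root it at a point where $\mu_X>0$, and charge each edge to its endpoint farther from the root. The right side is then at most $|X|-2$. This contradicts (E2) and proves (11).

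In particular, an element of $\mathcal X$ annihilated by all $\sigma_a$ and $\tau_a$ is zero.

*Step 2 – Vector equations.* We use the following theorem on noncommutative rank. Let $\mathcal M$ be a linear space of maps $\mathbb C^m\to\mathbb C^{m'}$ such that the span of $\mathcal MW$ has dimension at least $\dim W$ for every subspace $W$. Then $\mathcal M\otimes\mathbb C^{d\times d}$ contains an injective map for every $d\ge m'$. For $m=m'$, see [19] and [20, Theorem 1.8]. The rectangular case follows by adjoining unconstrained columns.

Apply this to the span of the individual maps $\sigma_a,\tau_a$, viewed as maps into $\bigoplus_a\mathcal X_a$. Injectivity is an open condition, so the matrix coefficients may be taken invertible and then normalized. Put $\lambda=1/|\mathcal Y|$. We obtain $d_0$ such that, for $d\ge d_0$ and a generic tuple $B$ of $d\times d$ matrices, each of the systems

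$$\lambda\,\sigma_ax=B_a(\tau_ax)\ \ \forall a,\qquad\quad(\sigma_ax)B_a=\lambda\,\tau_ax\ \ \forall a \tag{12}$$

has only the zero solution in $\mathcal X\otimes\mathbb C^d$. Here $x$ is column-valued in the first system and row-valued in the second.

*Step 3 – One vector leaves a bounded kernel.* For $b\in\mathbb C^d$, define

$$K(B,b)=\{\xi\in\mathcal X\otimes\mathbb C^{d\times d}:(\sigma_a\xi)B_a=B_a(\tau_a\xi),\ \ (\sigma_a\xi)b=0\ \ \forall a\}.$$

Let $k_d$ be its generic dimension, which is also its minimal dimension. Take $(B,b)$ generic with $d\ge d_0$, and consider the matrices $B_a\oplus\lambda$ and the vector $(b,1)$ in dimension $d+1$.

The off-diagonal blocks of a solution vanish by (12). The scalar corner is annihilated by all $\sigma_a$, hence by all $\tau_a$, and so vanishes. The remaining block lies in $K(B,b)$. Thus $k_{d+1}\le k_d\le k_{d_0}$.

*Step 4 – Two vectors leave no kernel.* Let $d>\max(d_0,2k_{d_0})$. We claim that $K(B,b)\cap K(B,b')=0$ for generic $(B,b,b')$.

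Suppose otherwise, and treat the entries of $B,b,b'$ as indeterminates. Let $\Pi(B,b,b')$ be the exterior product of a basis of the intersection, scaled so that its coordinates are polynomials without a common factor. It is unique up to a nonzero constant.

Rescaling or exchanging $b$ and $b'$ preserves the intersection. By uniqueness, $\Pi$ is homogeneous of the same degree $\nu$ in each of these vectors.

Over $\mathbb C(B,b)$, the space $K(B,b)$ has dimension $k_d$. The intersection is the kernel on this space of a matrix linear in $b'$. By Cramer's rule, its exterior coordinates can be written as polynomials in $b'$ of degree at most $k_d$. Gauss's lemma then gives $\nu\le k_d$.

For $h\in SL_d(\mathbb C)$, the substitution $(B,b,b')\mapsto(hBh^{-1},hb,hb')$ conjugates the intersection by $h$. It therefore changes $\Pi$ by the induced action, times a constant $\chi(h)$. The function $\chi$ is multiplicative, and is trivial because $SL_d(\mathbb C)$ is perfect. Taking $h=\zeta I$, with $\zeta$ a primitive $d$-th root of unity, gives $\zeta^{2\nu}=1$.

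Since $2\nu<d$, we have $\nu=0$. The intersection thus has a basis independent of $b,b'$. Its elements satisfy $\sigma_a\xi=0$, and hence $\tau_a\xi=0$, for every $a$. They vanish by Step 1, a contradiction.

*Step 5 – A normalized tuple.* Let $n=d+1$, with $d$ and $(B,b,b')$ as in Step 4. For each $u$, let $b_{uy}$ equal $b$ and $b'$ at two outputs in $\mathcal Y'$, equal $-b-b'$ at a third output in $\mathcal Y$, and vanish otherwise. Choose $B_a$ arbitrarily for $a\notin\mathcal B$, and put

$$\tilde A_a=\begin{pmatrix}B_a&b_a\\0&\lambda\end{pmatrix}.$$

Every $\sum_y\tilde A_{uy}$ fixes the last coordinate vector. So $\tilde A$ is a member of $\mathcal S$, written in a basis whose last vector is $\mathbf 1$.

In this basis, a solution of (9) has zero last column. Modulo constants, its lower left block satisfies the second system in (12), and so vanishes. Its upper left block then lies in $K(B,b)\cap K(B,b')$, because the condition $(\sigma_{uy}\xi)b=0$ depends only on $u$, and likewise for $b'$. This block vanishes by Step 4. Thus all solutions at $\tilde A$ are constant, and by (G) the same holds at $A$. ∎

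*Proof of Theorem 2.* Whenever Lemma 3 applies, the graph has a single block and $\mathcal B$ is rigid.

(a) Apply Lemma 3 with $\mathcal B=\mathcal A$. Consider the complex variety of pairs $(A',g)$, where $A'\in\mathcal S$ and $g$ is a gauge equal to $I$ at the initial node. By Lemma 2(a) and (6), the entries of $g$ and $A$ are algebraic over $\mathbb Q(A')$. Moreover,

$$\operatorname{trdeg}\mathbb Q(A')\le\dim\mathcal S=\operatorname{trdeg}\mathbb Q(A).$$

Hence $A'$ and $g$ are algebraic over $\mathbb Q(A)$. The variety is therefore countable, and so finite. By Proposition 1, every limit point of $\hat A_T$ is equivalent to one of its tuples.

(b) Apply Lemma 3 with the given output omitted. By Lemma 2(b), the gauge in Proposition 1 is a single matrix $g$. Thus $A'_a=g^{-1}A_ag$ and $\pi'_t=\pi_tg$ in every subsequential limit, which proves open-loop consistency.

(c) Let $\mathcal P$ violate (E2), and put $N=|\mathcal P|$ and $M=\sum_am_a(\mathcal P)$. Its classes form a control graph with $M\le|\mathcal A|+N-2$ edges. Over the reals, consider the map

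$$\Phi(A',g)=\big(g_iA'_ag_j^{-1}\big)_{i\xrightarrow{a}j},$$

where $A'\in\mathcal S$, the matrices $g_i\in\mathcal G$ are indexed by classes, and $g_i=I$ on the initial class.

The domain has dimension $|\mathcal A|n^2-|\mathcal U|n+(N-1)(n^2-n)$, and the target has dimension $Mn^2$. The difference is at least $n^2-(|\mathcal U|+N-1)n$, which is positive for large $n$.

Multiplying the $g_i$ on the left by fixed elements of $\mathcal G$ composes $\Phi$ with an invertible linear map. So the rank of its differential does not depend on $g$. By (G), this rank is maximal at $(A,I)$, and hence constant nearby. The fibre through $(A,I)$ is therefore locally a manifold of positive dimension. Near this point, the tuples $A'$ are positive.

On the fibre, $g$ is a gauge for $A'$. For a word $w$ leading from the initial class to a class $j$, we have $A'_w=A_wg_j$, and hence $\alpha^\star A'_w\mathbf 1=\alpha^\star A_w\mathbf 1$. All these systems generate the true data law. By Lemma 1(c) and (6), distinct points of the fibre have inequivalent tuples. ∎
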